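\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Is}{\mathcal I}
\newcommand{\Xs}{\mathcal X}
\newcommand{\Ys}{\mathcal Y}
\newcommand{\Ls}{\mathcal L}
\newcommand{\ep}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\DeclareMathOperator{\boxset}{Box}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Constrained Continuous Submodular Minimization\\ without the Distinctness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust resource allocation leads to the problem of minimizing a continuous submodular function of $n$ variables under a separable budget constraint. Staib and Jegelka solved this problem up to error $2G\delta$, for monotone objectives with Lipschitz constant $G$, provided that the solution of an auxiliary convex program has distinct entries. We give a deterministic algorithm with the same guarantee that needs neither distinctness nor monotonicity. It is fully polynomial under their hypotheses. In general, its running time is governed by the Lagrangian duality gap $\Delta$, and for fixed $\delta$ it is polynomial whenever $\Delta/G=O(\sqrt{\log n/n})$. A matching query lower bound shows that this threshold is sharp. For arbitrary gaps we obtain the optimal approximation ratio $O(\sqrt{n/\log n})$, deterministically and without violating the constraint. For Robust Budget Allocation itself, we give a fully polynomial scheme with no distinctness condition, and we refute the conjecture that strong duality holds.
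\end{abstract}

\section{Introduction}
An advertiser who divides a budget among media channels has only estimates of how each channel affects each customer. In \emph{Robust Budget Allocation} \cite{SJ}, the advertiser plans against an adversary who may distort these estimates at a limited total cost. The adversary's objective is not convex, but it is continuous submodular. Its task is therefore an instance of
\begin{equation}\label{eq:P}
\begin{array}{ll}
\text{minimize} & H(x)\\
\text{s.t.} & R(x)\le B\\
& x\in\boxset(l,u)\subset\mathbb R^n,
\end{array}
\end{equation}
with $H$ submodular and $R(x)=\sum_iR_i(x_i)$ strictly increasing.

Staib and Jegelka \cite{SJ} discretize the box with mesh $\delta$ and solve one convex program. Thresholding its solution $\rho^*$ at $\lambda$ gives a minimizer of $H+\lambda R$ on the grid. Their main result \cite[Theorem 3.1]{SJ} says that the best feasible thresholding has error at most $2G\delta$ if $H$ is decreasing and $G$-Lipschitz, and \emph{the entries of $\rho^*$ are distinct}. Distinctness at the critical multiplier suffices, but their method cannot do without it. For $H(x)=-\frac1n\sum_ix_i$, $R(x)=\sum_ix_i$ and $B=n/2$ on the unit cube, all entries coincide and the error is $G/2$ for every mesh.

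In this work, we determine when Problem~\eqref{eq:P} can be solved to arbitrary precision in the presence of ties. The answer is in terms of its Lagrangian duality gap $\Delta$, which does not depend on any discretization. We make the following contributions:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item We attain error $2G\delta$ without distinctness or monotonicity. For fixed $\delta$, the running time is $n^{O(1)}\exp(O(n\Delta^2/G^2))$. Under distinctness it is polynomial in $n$ and $1/\delta$ (Theorem~\ref{thm:main}).
\item We show that the exponent $n\Delta^2/G^2$ is optimal, and that a polynomial dependence on $1/\delta$ is NP-hard to achieve even when $\Delta=0$ (Theorem~\ref{thm:lower}).
\item We give a deterministic $O(\sqrt{n/\log n})$-approximation for all instances (Theorem~\ref{thm:ratio}). To our knowledge, this is new already for set functions.
\item We solve Robust Budget Allocation in fully polynomial time regardless of ties, and disprove Conjecture 3.1 of \cite{SJ} (Section~\ref{sec:rba}).
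\end{enumerate}

\subsection{Background and Related Work}

\subsubsection{Submodular minimization on lattices and boxes}
A function $f$ on a lattice is \emph{submodular} if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y$. We will often use the consequence
\begin{equation}\label{eq:subadd}
f\ge0\quad\Longrightarrow\quad \max\{f(x\vee y),\,f(x\wedge y)\}\le f(x)+f(y).
\end{equation}
Our basic tool is the following theorem: a submodular function on the ideals of a given $N$-element poset can be minimized with $N^{O(1)}$ evaluations and arithmetic operations \cite{Schrijver}. Continuous submodular functions can be minimized over a box to any accuracy \cite{Bach,ALS}.

\subsubsection{Budget constraints}
Parametric minimization solves size-constrained problems at the sizes that happen to lie on the solution path \cite{NKA}. This idea underlies \cite{SJ} and its later use in model selection \cite{BT}.

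For arbitrary sizes, the closest work is that of Svitkina and Fleischer \cite{SF}, who minimize a nonnegative submodular set function subject to a lower bound on a $0/1$ weight. Their randomized algorithm has ratio $5\sqrt{n/\ln n}$ but guarantees only half of the required weight; repeating it to reach the full weight costs a logarithmic factor. They also prove that ratio $o(\sqrt{n/\ln n})$ is impossible with polynomially many queries. For monotone set functions and general weights, the ellipsoidal approximation of \cite{GHIM} gives ratio $O(\sqrt n\log n)$; see \cite{IB}. These multiplicative bounds do not give arbitrary precision.

We borrow two ideas from \cite{SF}: subtracting a modular reward that correlates with the unknown optimum, and hiding a random set to prove lower bounds. Accumulating sparse cuts goes back to \cite{LR}, and our derandomization uses the fourth moment method \cite{Berger}. At zero gap, the discrete problem is a subset sum problem with precedence constraints. Such problems are hard by a reduction from Clique \cite{JN}, which we adapt, and admit approximation schemes \cite{GMT}. With a positive gap, the optimum need not minimize any Lagrangian, and this description is no longer available.

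\section{The Constrained Problem and its Duality Gap}\label{sec:model}
Throughout, $H$ is submodular with a known $\ell_\infty$-Lipschitz constant $G>0$, each $R_i$ is strictly increasing, and $R(l)\le B$. We assume $0<u_i-l_i\le1$; a common rescaling of the coordinates achieves this and does not change the product $G\delta$. Running time counts arithmetic operations, comparisons, and evaluations of $H$ and the $R_i$. Let $\OPT$ be the infimum in Problem~\eqref{eq:P}, and put
\[
D=\sup_{\lambda\ge0}\ \inf_{x\in\boxset(l,u)}\{H(x)+\lambda(R(x)-B)\},\qquad \Delta=\OPT-D\in[0,G].
\]

\subsection{Discretization}
A \emph{grid of mesh $h$} consists of finitely many values in each $[l_i,u_i]$, including both endpoints, with consecutive values at most $h$ apart. A \emph{step} is a pair of consecutive values of one coordinate. Let $V$ be the set of steps and $N=|V|$. We order the steps of each coordinate from the top down, and encode a grid point $x$ by the set $T$ of steps between $u$ and $x$. The resulting family $\Ls$ consists of the sets that contain an initial run of steps in each coordinate. It is closed under union and intersection, and $H$ is submodular on it.

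Let $r_e>0$ be the change of $R$ across step $e$, and write $r(T)=\sum_{e\in T}r_e$. Then $T$ is feasible if and only if $r(T)\ge R(u)-B$. In particular, $V$ is feasible, and so is every superset in $\Ls$ of a feasible set. Write $\OPT_h$ and $D_h$ for the primal and dual values on the grid. Rounding a point down preserves feasibility, so
\begin{equation}\label{eq:grid}
D\le D_h\le\OPT_h\le\OPT+Gh.
\end{equation}

\subsection{The Optimal Multiplier}
The next lemma is standard parametric optimization; the search in its proof is that of \cite{ES}.

\begin{lemma}\label{lem:mult}
In time $N^{O(1)}$ one can find either a feasible minimizer of $H$ over $\Ls$, or a number $\lambda^*>0$ and two minimizers $T^-\subset T^+$ of $H-\lambda^*r$, with $T^-$ infeasible and $T^+$ feasible. In the second case, $\lambda^*$ attains $D_h$, and $D_h$ is a convex combination of $H(T^-)$ and $H(T^+)$. If moreover the entries of $\rho^*$ are distinct, then $H(T^+)\le D_h+Gh$.
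\end{lemma}
\begin{proof}
Let $T,T'$ be minimizers for multipliers $\lambda<\lambda'$. Comparing them with $T\cap T'$ and $T\cup T'$ gives $(\lambda'-\lambda)r(T\setminus T')\le0$. Hence $T\subseteq T'$.

Let $T^-$ be the largest minimizer of $H$, found by minimizing once over $\Ls$ and once over each family $\{T\ni e\}$. If it is feasible, stop. Otherwise let $T^+=V$, which is a minimizer for large $\lambda$. Minimize $H-\lambda r$ at the value of $\lambda$ where $T^-$ and $T^+$ tie. If both are minimizers, stop with $\lambda^*=\lambda$. If not, the new minimizer lies strictly between them. It replaces $T^+$ if it is feasible and $T^-$ otherwise, and we repeat. There are at most $N$ rounds, and $\lambda^*>0$ because no minimizer of $H$ is feasible.

At $\lambda^*$, the Lagrangians of $T^-$ and $T^+$ have positive and nonpositive slope. So $\lambda^*$ is optimal, and their convex combination of slope zero gives the claim about $D_h$. If $\rho^*$ has distinct entries, its thresholdings just below and just above $\lambda^*$ differ in at most one step. They are minimizers for those multipliers \cite[Lemma 3.1]{SJ}, so they enclose $T^-$ and $T^+$. Thus $|H(T^+)-H(T^-)|\le Gh$.
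\end{proof}

In the second case of the lemma, we set $w=\lambda^*r$ and $W=\lambda^*(R(u)-B)$, and define $g$ by
\begin{equation}\label{eq:g}
H(T)-D_h=g(T)+w(T)-W.
\end{equation}
The function $g$ is submodular and nonnegative, and $T$ is feasible if and only if $w(T)\ge W$. Our task is to find a set with small $g$ whose weight is only slightly above $W$.

\section{Optimization Algorithm}

\subsection{Constrained Continuous Submodular Function Minimization}
The algorithm is built from three routines, which are analyzed in Appendix~\ref{app:alg}. An integer $\gamma\ge1$ trades accuracy against time. Let $C=5000$, and call a routine \emph{$\gamma$-fast} if it is deterministic and always stops in time $2^{O(n/\gamma^2)}N^{O(1)}$. The exponent involves the dimension $n$, which may be much smaller than $N$. In the three lemmas, $w$ is any positive weight vector, $W\le w(V)$, feasible means $w(T)\ge W$, and $f\ge0$ is submodular on $\Ls$.

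The first routine splits a set $P$ cheaply, or certifies that no cheap set splits it substantially.

\begin{lemma}[\textsc{Cut}]\label{lem:cut}
Let $P\subseteq V$, $p\ge w(P)$, $0<d\le p$ and $\theta>0$, and put
\[
\psi(T)=\min\Big\{\frac{w(T\cap P)}{d},\ 1-\frac{w(T\cap P)}{p}\Big\}.
\]
There is a $\gamma$-fast routine that either returns $T\in\Ls$ with $f(T)<\theta\psi(T)$, or fails. If it fails, then $\psi(U)\le C\gamma f(U)/\theta$ for every $U\in\Ls$.
\end{lemma}

The loss $C\gamma$ does not depend on the ratio $d/p$. This is what allows us to satisfy the constraint exactly, however little weight is missing.

\begin{lemma}[\textsc{Cover}]\label{lem:cover}
For $\tau>0$ there is a $\gamma$-fast routine $\textsc{Cover}(f,\tau)$ that returns a feasible $K\in\Ls$. If some feasible $U\in\Ls$ has $f(U)\le\tau$, then $f(K)\le18C\gamma\tau$.
\end{lemma}

The weight of this set may be far above $W$. The third routine narrows a pair of sets that straddles $W$.

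\begin{lemma}[\textsc{Refine}]\label{lem:refine}
Let $S_0\subset Z_0$ be in $\Ls$, with $S_0$ infeasible and $Z_0$ feasible. Put $d=W-w(S_0)$ and $p_0=w(Z_0\setminus S_0)$, and let $\theta>0$. There is a $\gamma$-fast routine $\textsc{Refine}(f,S_0,Z_0,\theta)$ that returns an infeasible $S\in\Ls$ and a feasible $Z\in\Ls$ with $S_0\subseteq S\subset Z\subseteq Z_0$ and
\[
f(Z)\le f(S_0)+f(Z_0)+\theta\big(2+\ln\max\{1,p_0/10\}\big).
\]
If $P=Z\setminus S$ has $w(P)>10$, then every $U\in\Ls$ satisfies
\[
\min\Big\{\frac{w(P\cap U)}{d},\ \frac{w(P\setminus U)}{w(P)}\Big\}\le\frac{C\gamma f(U)}{\theta}.
\]
\end{lemma}

Applied to $g$, \textsc{Refine} finds either a good solution or a heavy block $P$ that the optimum almost contains or almost avoids. Algorithm~\ref{alg:search} tries both possibilities and records them as modular penalties. The penalties force later blocks to be mostly new, which bounds the number of guesses. For an integer $k\ge4$, its parameters are
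\begin{equation}\label{eq:par}
\theta=\frac1{2+\lceil\log_2k\rceil},\quad \kappa=\frac1{8k^2},\quad \tau=\frac{\kappa\theta}{C\gamma},\quad M=(k+1)\lceil1+\log_2(1/\tau)\rceil.
\end{equation}

\begin{algorithm}[tb]
\caption{$\textsc{Search}(\In,t)$}\label{alg:search}
\begin{algorithmic}
\STATE {\bfseries Input:} a set $\In\subseteq V$ and a depth $t$; all minimizations are over $T\in\Ls$
\STATE {\bfseries if} $t>k$ {\bfseries then} return
\STATE $A\leftarrow\argmin\ g(T)+w(\In\setminus T)+w(T)/k$
\STATE {\bfseries if} $A$ is feasible {\bfseries then} record $A$ and return
\STATE $S\leftarrow A$, \ $\Out\leftarrow\emptyset$
\FOR{$M$ iterations}
\STATE $d\leftarrow W-w(S)$, and let $f(T)=g(T)+w(T\cap\Out)$
\STATE {\bfseries if} $d\ge4k\tau$ {\bfseries then} $Y\leftarrow\argmin\ f(T)-w(T)/k$ {\bfseries else} $Y\leftarrow\textsc{Cover}(f,2\tau)$
\IF{$A\cup Y$ is infeasible}
\STATE $S\leftarrow A\cup Y$, \ $\Out\leftarrow\emptyset$ \hfill(a \emph{reset})
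\ELSE
\STATE $(S',Z')\leftarrow\textsc{Refine}(g,S,S\cup Y,\theta)$, \ $P\leftarrow Z'\setminus S'$
\STATE record $Z'$ and call $\textsc{Search}(\In\cup P,t+1)$
\STATE $\Out\leftarrow\Out\cup P$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:search}
$\textsc{Search}(\emptyset,0)$ records only feasible sets and stops in time $k^{O(k)}2^{O(n/\gamma^2)}(N\gamma)^{O(1)}$. If $\max_\Ls H-\min_\Ls H\le k$ and $\OPT_h-D_h\le\tau$, then some recorded set $T$ has $H(T)\le D_h+21$.
\end{proposition}

Running the search for decreasing values of $\gamma$ gives our main result.

\begin{theorem}\label{thm:main}
Let $H$ be continuous submodular, not necessarily monotone, with $\ell_\infty$-Lipschitz constant $G$. Let $R$ be separable and strictly increasing, and let $0<\delta\le1/2$. There is a deterministic algorithm that, without knowing $\Delta$, returns a feasible point $x'$ of Problem~\eqref{eq:P} with
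\[
H(x')\le\OPT+2G\delta
\]
in time
\[
n^{O(1)}\exp\Big(O\big(\delta^{-1}\log\delta^{-1}+\delta^{-7}\,n\,(\Delta/G)^2\big)\Big).
\]
The algorithm starts from any grid of mesh $\delta$ with $(n/\delta)^{O(1)}$ steps. If the entries of $\rho^*$ for that grid are distinct, it stops in time $(n/\delta)^{O(1)}$.
\end{theorem}

The last sentence recovers the guarantee of \cite{SJ}. When the gap is large, \textsc{Cover} alone still gives a multiplicative bound. Let $H_{\min}$ be the minimum of $H$ on the box.

\begin{theorem}\label{thm:ratio}
In the same setting, for every integer $1\le\gamma\le n$, a deterministic algorithm finds in time $2^{O(n/\gamma^2)}(n/\delta)^{O(1)}$ a feasible $x'$ with
\[
H(x')-H_{\min}\le36C\gamma\,(\OPT-H_{\min})+G\delta.
\]
On a product of $n$ finite chains with $N$ steps in total, the same ratio holds with no additive term, in time $2^{O(n/\gamma^2)}N^{O(1)}$.
\end{theorem}

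With $\gamma=\lceil\sqrt{n/\log n}\rceil$ the time is polynomial. In particular, a nonnegative submodular set function can be minimized subject to $w(T)\ge W$ within a factor $O(\sqrt{n/\log n})$, for any weights $w\ge0$. (Elements of weight zero are eliminated by partial minimization, which preserves submodularity.) This meets the lower bound of \cite{SF} and removes the randomization, the constraint violation and the restriction to $0/1$ weights from their upper bound.

\subsection{Limits to Improvement}
Neither term in the exponent of Theorem~\ref{thm:main} can be dropped. The following is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
The following hold even for decreasing $H$ and linear $R$ on $[0,1]^n$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] Let $n$ be even, $0<\zeta\le1/16$ and $\delta<1/32$. For every randomized algorithm that evaluates $H$ at most $q$ times, there is an instance with $\Delta\le\zeta G$ on which it finds a feasible point of value at most $\OPT+2G\delta$ with probability at most $(q+1)\,n\,e^{-4\zeta^2n}$.
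\item[(b)] Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm finds such a point in time polynomial in the input size and $1/\delta$ on all explicitly given piecewise linear instances with $\Delta=0$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $(\zeta_n)$ be a nonnegative sequence. The instances with $\Delta\le\zeta_nG$ can be solved to error $2G\delta$ in polynomial time for every fixed $\delta>0$ if and only if $\zeta_n=O(\sqrt{\log n/n})$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. If the condition fails, then $n\min\{\zeta_n,1/16\}^2/\log n$ is unbounded, and Theorem~\ref{thm:lower}(a) excludes polynomial $q$. For odd $n$, add a coordinate on which $H$ does not depend.
\end{proof}

\subsection{Application to Robust Budget Allocation}\label{sec:rba}
Let $E$ be the edge set of a bipartite graph between channels $s$ and customers $t$, with no isolated vertices. For budgets $y\ge0$ and failure probabilities $x\in[0,1]^E$, the expected influence is
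\[
\Is(y;x)=\sum_t\Big(1-\prod_{s:(s,t)\in E}x_{st}^{y(s)}\Big).
\]
The robust problem is $\max_{y\in\Ys}\inf_{x\in\Xs}\Is(y;x)$, where $\Xs$ is the feasible set of Problem~\eqref{eq:P} and $\Ys$ is compact and convex with a projection oracle. The ellipsoidal and D-norm uncertainty sets both reduce to this form \cite[Section 3.2]{SJ}.

Each variable $x_{st}$ affects only one customer. This lets us bypass Theorem~\ref{thm:lower} with a knapsack-style dynamic program in the manner of \cite{IK}. Here we also count powers and logarithms as single operations. Both results below are proved in Appendix~\ref{app:rba}.

\begin{proposition}\label{prop:dp}
For every $y\ge0$ and $\ep>0$, the adversary's problem can be solved to additive error $\ep$ in time polynomial in $|E|$ and $1/\ep$. If $l_{\min}=\min_el_e>0$, the robust problem can be solved to error $2\ep$ in time polynomial in $|E|$, $1/\ep$, $\operatorname{diam}\Ys$ and $\log(1/l_{\min})$.
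\end{proposition}

The outer loop of \cite{SJ} stops when an upper bound on the min-max value comes close to a lower bound on the max-min value. Their Conjecture 3.1 asserts that these two values are equal.

\begin{proposition}\label{prop:conj}
For both ellipsoidal and D-norm uncertainty, there is an instance with two edges in which $\max_{y\in\Ys}\min_{x\in\Xs}\Is(y;x)<\min_{x\in\Xs}\max_{y\in\Ys}\Is(y;x)$.
\end{proposition}

For small tolerances, that stopping rule may therefore never be met. Proposition~\ref{prop:dp} does not rely on it.

\section{Conclusion}
Submodular minimization under a separable budget constraint admits an additive approximation scheme, with no assumption on ties or monotonicity, up to a relative duality gap of order $\sqrt{\log n/n}$ and no further. Beyond that point the optimal ratio $O(\sqrt{n/\log n})$ remains attainable.

These are complexity results. The constants in Algorithm~\ref{alg:search} are large, and we have not implemented it. Our bounds match in $n$ and $\Delta$ for each fixed $\delta<1/32$, but we do not claim that the factor $\delta^{-7}$ is optimal. Finding the right power, and treating several budget constraints, are natural next questions.

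\appendix
\section{Constrained Continuous Submodular Function Minimization}\label{app:alg}

\subsection{A Small Family of Test Sets}
For $Q,U\subseteq[0,1]$, write $|Q|$ for length and put $v_U(Q)=|Q\cap U|-|Q|\,|U|$. Given a partition of $[0,1]$ into intervals, some possibly empty, call $U$ \emph{initial} if it meets each interval in an initial segment.

\begin{lemma}\label{lem:tests}
Fix a partition of $[0,1]$ into $n$ intervals, a number $\alpha>0$ and an integer $\gamma\ge1$. In time $2^{O(n/\gamma^2)}n^{O(1)}$ one can list sets $Q$, each a union of $O(n)$ intervals, with the following property. For every initial set $U$ whose length $a$ satisfies $\alpha\le a\le\min\{2\alpha,1/2\}$, some listed $Q$ has
\[
v_U(Q)\ge\frac{a+|Q|}{2500\,\gamma}.
\]
\end{lemma}
\begin{proof}
We may assume $\gamma\le\sqrt n$, since otherwise the list for $\lfloor\sqrt n\rfloor$ will do. Let $L=\lceil n/\gamma^2\rceil\le2n/\gamma^2$, and let $a_i$ be the length of $U$ in the $i$th interval. The list is the union of three families, none of which depends on $U$.

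\paragraph{Case 1: $a\le1/(4\gamma)$.}
Divide the intervals into $\gamma$ groups, each consisting of $L$ subgroups of at most $\gamma$ intervals. Choose a group, and nonnegative multiples $t_1,\dots,t_L$ of $\alpha/(\gamma L)$ with sum at most $2\alpha/\gamma$. From each interval in the $j$th subgroup take the initial segment of length $t_j$, or the whole interval if it is shorter. Let $Q$ be the union of these segments, so that $|Q|\le2\alpha$. We list all such sets; there are at most $\gamma\binom{3L}{L}\le\gamma8^L$.

Some group has $\sum a_i\ge\alpha/\gamma$. In this group choose numbers $0\le m_i\le a_i$ with sum $\alpha/\gamma$. Let $t_j$ be the sum of the $m_i$ in subgroup $j$, rounded up to a multiple of $\alpha/(\gamma L)$. This choice is admissible and gives $|Q\cap U|\ge\alpha/\gamma$. Hence
\[
v_U(Q)\ge\frac\alpha\gamma-2\alpha a\ge\frac{\alpha}{2\gamma}\ge\frac{a+|Q|}{8\gamma}.
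\]

For the other two cases, let $Q_0$ be the union of the initial segments of length $1/(4n)$ of all intervals, again taking shorter intervals whole. We list $Q_0$, and note that $|Q_0|\le1/4$.

\paragraph{Case 2: $a>1/(4\gamma)$ and $|Q_0\cap U|\ge a/2$.}
Then $v_U(Q_0)\ge a/4>1/(16\gamma)$, and $a+|Q_0|\le1$.

\paragraph{Case 3: $a>1/(4\gamma)$ and $|Q_0\cap U|<a/2$.}
Now the segments of $U$ with $a_i>1/(4n)$ have total length more than $a/2$. Cut $[0,1]$ into $m=16n$ equal cells. Each of these segments contains at least $a_im-2\ge a_im/2$ whole cells, so at least $am/4$ cells lie in $U$. For a cell $c$, let $y_c=m\,v_U(c)=m|c\cap U|-a$. Then
\[
|y_c|\le1,\qquad\sum_cy_c=0,\qquad\sum_cy_c^2\ge\frac{am}4\cdot\frac14=an.
\]
Let $b$ be the power of two with $L/a\le b<2L/a$, so that $2L\le b\le8\gamma L$. Assign the cells to $b$ buckets uniformly and $4$-wise independently. A sample space of size $n^{O(1)}$ suffices: evaluate a random polynomial of degree at most three over the smallest binary field with at least $\max\{m,b\}$ elements, and keep $\log_2b$ bits. For each power of two in $[2L,8\gamma L]$ and each assignment in the sample space, we list all $2^L$ unions of buckets chosen among the first $L$.

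Let $X_j$ be the sum of $y_c$ over bucket $j$. Since $\sum_cy_c=0$, we can write
\[
X_j=\sum_cy_c\big(\mathbf 1[c\text{ is in bucket }j]-1/b\big).
\]
The summands are $4$-wise independent, have mean zero, and are at most $1$ in absolute value. The variance $z=\E X_j^2$ satisfies
\[
z\ge\frac{an}{2b}\ge\frac{a^2n}{4L}\ge\frac{a^2\gamma^2}8>\frac1{128},
\]
and so $\E X_j^4\le z+3z^2\le131z^2$. By H\"older's inequality,
\[
\E|X_j|\ge\frac{z^{3/2}}{(\E X_j^4)^{1/2}}\ge\sqrt{z/131}\ge\frac{a\gamma}{33}.
\]
Let $Q$ be the union of the buckets $j\le L$ with $X_j>0$. Since $\E X_j=0$,
\[
\E\,v_U(Q)=\frac Lm\cdot\frac{\E|X_1|}2\ge\frac a{1056\gamma},\qquad\text{while}\qquad\E(a+|Q|)\le a+\frac Lb\le2a.
\]
Hence some assignment gives $v_U(Q)\ge(a+|Q|)/(2112\gamma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}
\begin{proof}
Scale $w$, $d$ and $p$ so that $p=1$. Represent each step $e\in P$ by a \emph{piece}, an interval of length $w_e$. Lay the pieces along $[0,1]$, coordinate by coordinate and in their order within each coordinate, and end with a padding piece of length $1-w(P)$. The coordinates and the padding partition $[0,1]$ into $n+1$ intervals. Identify $T\in\Ls$ with the union of the pieces of $T\cap P$. This is an initial set, and $\psi(T)=\min\{|T|/d,1-|T|\}$.

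For $Q\subseteq[0,1]$, the function
\[
\ell_Q(T)=\frac{v_T(Q)}{d+|Q|}
\]
is modular in $T$. Since $v_T(Q)\le|T|$ and $v_T(Q)\le|Q|(1-|T|)$, we have $\ell_Q\le\psi$.

Let $\alpha$ range over the positive piece lengths multiplied by $2^j$, for integers $0\le j\le\log_2(N+1)$. If a union of pieces has length $a>0$, then considering its longest piece shows that one of these values has $\alpha\le a\le2\alpha$. For each $\alpha$, apply Lemma~\ref{lem:tests} as stated and also with the orientation of $[0,1]$ reversed. Let $\mathcal Q$ consist of all listed sets, their complements, and $\emptyset$. We claim that
\begin{equation}\label{eq:minorant}
\max_{Q\in\mathcal Q}\ell_Q(U)\ge\frac{\psi(U)}{C\gamma}\qquad\text{for all }U\in\Ls.
\end{equation}
Put $a=|U|$. If $a\in\{0,1\}$, take $Q=\emptyset$. If $0<a\le1/2$, some $Q\in\mathcal Q$ has
\[
\ell_Q(U)\ge\frac1{2500\gamma}\cdot\frac{a+|Q|}{d+|Q|}\ge\frac{\min\{1,a/d\}}{2500\gamma}\ge\frac{\psi(U)}{C\gamma}.
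\]
If $1/2<a<1$, the complement $U^c$ is initial for the reversed orientation. So some listed $Q$ has $v_U(Q^c)=v_{U^c}(Q)\ge(1-a)/(2500\gamma)$. As $d+|Q^c|\le2$, this gives $\ell_{Q^c}(U)\ge(1-a)/(C\gamma)$ and proves \eqref{eq:minorant}.

The routine minimizes the submodular function $f-\theta\ell_Q$ for each $Q\in\mathcal Q$. If a minimum is negative, it returns the minimizer $T$, which has $f(T)<\theta\ell_Q(T)\le\theta\psi(T)$. Otherwise it fails, and \eqref{eq:minorant} gives $f(U)\ge\theta\psi(U)/(C\gamma)$ for all $U$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
The routine works in rounds and keeps a set $S\in\Ls$ and a number $\beta$. If $U$ is as in the lemma, we maintain
\begin{equation}\label{eq:inv}
f(S)\le2\tau,\qquad w(U\setminus S)\le\beta.
\end{equation}
Initially $S$ minimizes $f$ and $\beta=w(V)$.

\paragraph{Growing.}
Set $K=S$ and $\theta=8C\gamma\tau$. While $K$ is infeasible, call \textsc{Cut} with $P=V\setminus K$, $d=\beta$ and $p=2w(P)+\beta$. If it returns $T$, then
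\[
0\le f(T)<\theta\min\{w(T\setminus K)/\beta,\,1\},
\]
and we replace $K$ by the strictly larger set $K\cup T$. If $K$ becomes feasible, we output it. By \eqref{eq:inv}, $W-w(S)\le\beta$. So all additions but the last gain total weight at most $\beta$ and have total cost at most $\theta$. The last one also costs at most $\theta$. By \eqref{eq:subadd}, $f(K)\le2\tau+2\theta\le18C\gamma\tau$.

\paragraph{Discarding the cost.}
Suppose instead that \textsc{Cut} fails. Then $\psi(U)\le1/8$. The second term of $\psi$ is at least $1/2$, so $w(U\setminus K)\le\beta/8$. Since $w(K)<W\le w(U)$, also $w(K\setminus U)\le\beta/8$. Let
\[
S'\in\argmin_{T\in\Ls}\ f(T)+\frac{8\tau}\beta\,w(K\setminus T).
\]
Comparison with $U$ shows that the minimum is at most $2\tau$. Thus $f(S')\le2\tau$ and $w(K\setminus S')\le\beta/4$, whence $w(U\setminus S')\le\beta/2$. In particular, every step in $U\setminus S'$ has weight at most $\beta/2$. So \eqref{eq:inv} holds for $S'$ and
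\[
\beta'=\min\Big\{\beta/2,\ \sum_{e:\,w_e\le\beta/2}w_e\Big\}.
\]
If $\beta'>0$, we begin a new round with $(S',\beta')$. If $\beta'=0$, we output $S'$ if it is feasible and $V$ otherwise. When $U$ exists, $\beta'=0$ forces $U\subseteq S'$, so the output is $S'$.

\paragraph{Runtime.}
Whether or not $U$ exists, $\beta$ at least halves in each round, and each positive value of $\beta$ lies in $[w_e,Nw_e]$ for some step $e$. Hence there are at most $N(1+\log_2N)$ rounds, each with at most $N$ calls to \textsc{Cut}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:refine}}
\begin{proof}
Start from $(S,Z)=(S_0,Z_0)$, and keep $d$ fixed throughout. While $P=Z\setminus S$ has weight $p>10$, call \textsc{Cut} with $P$, $p$, $\min\{d,p\}$ and $\theta$. If it fails, stop; its certificate implies the last assertion of the lemma. If it returns $T$, form $S\cup(T\cap Z)$. This set replaces $Z$ if it is feasible and $S$ otherwise. Since $\psi(T)>0$, the set $P$ shrinks strictly, so there are at most $N$ iterations.

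Let $c$ be $f(S_0)+f(Z_0)$ plus the sum of $f(T)$ over the sets returned so far. We claim that
\[
f(S\cup(X\cap Z))\le c+f(X)\qquad\text{for all }X\in\Ls.
\]
Initially this follows from \eqref{eq:subadd}. After an update, the set on the left, written in terms of the old pair, is $S\cup((X\cap T)\cap Z)$ or $S\cup((X\cup T)\cap Z)$. So the claim persists by \eqref{eq:subadd}. Taking $X=T$ before each update shows that $f(Z)\le c$ at all times.

It remains to bound the sum of the $f(T)$. Suppose an update lowers $p$ to $p'$. If it replaces $Z$, then $p'=w(T\cap P)$ and $\psi(T)\le(p-p')/p$. If it replaces $S$, then $p-p'=w(T\cap P)$ and
\[
\psi(T)\le\frac{p-p'}p+\frac{p-p'}d.
\]
The terms $(p-p')/d$ sum to at most $1$, because $S$ stays infeasible. The last of the terms $(p-p')/p$ is at most $1$. Each earlier one has $p'>10$ and is at most $\ln(p/p')$, so these sum to at most $\ln\max\{1,p_0/10\}$. Since $f(T)<\theta\psi(T)$, the bound follows.
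\end{proof}

\subsection{Proof of Proposition~\ref{prop:search}}
\begin{proof}
In every iteration, $S$ is infeasible and contains $A$. So \textsc{Refine} receives valid input, and all recorded sets are feasible. There are at most $M^{k+2}$ calls. The inequality $x^j\le j!\,e^x$ gives $M^{k+2}\le k^{O(k)}\tau^{-O(1)}$, and the time bound follows.

Now assume the two hypotheses, and let $U$ be an optimal feasible set. By \eqref{eq:g},
\begin{equation}\label{eq:U}
g(U)+(w(U)-W)\le\tau,
\end{equation}
and both terms are nonnegative. Since $D_h$ lies between $\min_\Ls H$ and $\max_\Ls H$, we have $|H(T)-D_h|\le k$ for all $T\in\Ls$. Hence
\begin{equation}\label{eq:range}
w(T)-W\le k,\qquad W-w(T)\le k+g(T),\qquad w(V\setminus T)\le2k+g(T),
\end{equation}
where the third bound is the sum of the second and the first applied to $V$.

Suppose that no recorded set has $H(T)\le D_h+21$. Say that a call $\textsc{Search}(\In,t)$ is \emph{correct} if $\In=P_1\cup\dots\cup P_t$, where for each $j$
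\[
w(P_j)>10,\qquad w\big(P_j\cap(P_1\cup\dots\cup P_{j-1})\big)\le2,\qquad w(P_j\setminus U)\le\kappa\,w(P_j),
\]
and $P_j$ is disjoint from some $A_j\in\Ls$ with $g(A_j)\le2$. The first call is correct. We show that every correct call has $t\le k$ and makes a correct call of depth $t+1$, which is a contradiction.

\paragraph{The depth is bounded.}
Let $s=\sum_jw(P_j)\ge10t$. For $t\ge1$, the set $\In$ avoids $\bigcap_jA_j$, and $g(\bigcap_jA_j)\le2t$ by \eqref{eq:subadd}. So \eqref{eq:range} gives
\[
s-2t\le w(\In)\le2k+2t.
\]
Thus $s\le2k+0.4s$, and $s\le4k$. It follows that $t\le k$ and $w(\In\setminus U)\le4k\kappa=1/(2k)$. Both conclusions are trivial for $t=0$.

\paragraph{The set $A$.}
Comparing $A$ with $U$ and using \eqref{eq:U} yields
\[
g(A)+w(\In\setminus A)+\frac{w(A)-W}k\le\tau+\frac1{2k}\le\frac1k.
\]
If $A$ were feasible, it would be recorded and would have $H(A)-D_h\le1$. So $A$ is infeasible. By \eqref{eq:range}, $(1-1/k)g(A)+w(\In\setminus A)\le1+1/k$. As $k\ge4$, we obtain
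\begin{equation}\label{eq:A}
g(A)\le2,\qquad w(\In\setminus A)\le2,\qquad W-w(A)\le2k,\qquad w(V\setminus A)\le3k.
\end{equation}

\paragraph{The loop.}
Suppose the loop makes no correct call. Let $j$ be the number of iterations since the last reset, or since the start if there has been none. We prove by induction that
\begin{equation}\label{eq:loop}
g(S)\le4,\qquad\Out\subseteq V\setminus A,\qquad w(\Out)\ge8j,\qquad w(\Out\cap U)\le j\kappa d,
\end{equation}
where $d=W-w(S)$. This holds at the start. Together with \eqref{eq:A}, it implies $j\le k$, $d\le2k$ and
\[
f(U)\le\tau+k\kappa d=\tau+\frac d{8k}.
\]
If $d\ge4k\tau$, comparing $Y$ with $U$ gives
\[
f(Y)+\frac{W-w(Y)}k\le f(U)\le\frac d{2k}.
\]
Hence $W-w(Y)\le d/2$, and $f(Y)\le2$ by \eqref{eq:range}. If $d<4k\tau$, then $f(U)\le2\tau$. By Lemma~\ref{lem:cover}, $Y$ is then feasible and $f(Y)\le36C\gamma\tau=36\kappa\theta\le2$. In both cases,
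\begin{equation}\label{eq:Y}
g(Y)+w(Y\cap\Out)\le2.
\end{equation}

A reset preserves \eqref{eq:loop}, because $g(A\cup Y)\le4$. It can occur only when $d\ge4k\tau$, and it at least halves $d$. Since $d\le2k$ at the start, there are at most $\log_2(1/\tau)$ resets.

In any other iteration, \textsc{Refine} is called with $g(S)+g(S\cup Y)\le10$ and $p_0\le3k$. By the choice of $\theta$, it returns $Z'$ with $g(Z')\le11$. As $S'$ is infeasible, $H(Z')-D_h\le11+w(P)$. The set $Z'$ is recorded, so $w(P)>10$. Moreover $P\subseteq Y\setminus A$, so \eqref{eq:A} and \eqref{eq:Y} give $w(P\cap\In)\le2$ and $w(P\cap\Out)\le2$. Finally, $C\gamma g(U)/\theta\le\kappa$, so Lemma~\ref{lem:refine} gives
\[
w(P\setminus U)\le\kappa\,w(P)\qquad\text{or}\qquad w(P\cap U)\le\kappa d.
\]
The first alternative would make the recursive call correct, with $P_{t+1}=P$ and $A_{t+1}=A$. So the second holds. Since $S$ and $d$ are unchanged, \eqref{eq:loop} holds for $\Out\cup P$ and $j+1$. This completes the induction.

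We have shown that $j\le k$ after every iteration and that there are at most $\log_2(1/\tau)$ resets. This allows at most $(k+1)(1+\log_2(1/\tau))-1<M$ iterations, but the loop performs $M$. Hence it does make a correct call.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $k=\lceil21/\delta\rceil$, and scale $H$ so that $G=k$. This leaves $\Delta/G$ unchanged. Now $21\le G\delta$, and $H$ varies by at most $k$ on the box. The algorithm has three stages. Whenever Lemma~\ref{lem:mult} produces a feasible minimizer of $H$, we return it at once.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Apply Lemma~\ref{lem:mult} to the starting grid. Return $T^+$ if $H(T^+)\le D_\delta+G\delta$.
\item For $\gamma=n,n-1,\dots,1$, take the parameters \eqref{eq:par} and a uniform grid of mesh $h=\tau/(2k)\le\delta$. Apply Lemma~\ref{lem:mult} and run $\textsc{Search}(\emptyset,0)$. If a recorded set has $H(T)\le D_h+21$, return it.
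\item Enumerate a uniform grid of mesh $\delta$ and return its best feasible point.
\end{enumerate}
Every possible output is feasible and within $G\delta$ of the optimum on a grid of mesh at most $\delta$. By \eqref{eq:grid}, its value is at most $\OPT+2G\delta$. If $\rho^*$ has distinct entries, Lemma~\ref{lem:mult} shows that we stop in the first stage.

For the general time bound, note that all grids have $(nk)^{O(1)}$ steps. Put $\gamma_0=\kappa\theta/(2C\Delta)$, with $\gamma_0=\infty$ if $\Delta=0$. Since $G=k$,
\[
\gamma_0^{-2}=O\big((\Delta/G)^2k^6\log^2k\big).
\]
If $\gamma\le\gamma_0$, then \eqref{eq:grid} gives $\OPT_h-D_h\le\Delta+\tau/2\le\tau$, and the second stage succeeds by Proposition~\ref{prop:search}. So if $\gamma_0\ge1$, every $\gamma$ that is tried is at least $\min\{n,\gamma_0/2\}$, and the total time is $n^{O(1)}k^{O(k)}2^{O(n/\gamma_0^2)}$. If $\gamma_0<1$, all three stages together take time $n^{O(1)}k^{O(k)}k^{O(n)}$, and $n\le n/\gamma_0^2$. In both cases the time is
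\[
n^{O(1)}\exp\big(O(k\log k+n(\Delta/G)^2k^6\log^3k)\big),
\]
which implies the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}
\begin{proof}
On a fixed grid, let $f=H-\min_\Ls H$, $w=r$ and $W=R(u)-B$. Let $U$ be an optimal feasible set. If $f(U)=0$, Lemma~\ref{lem:mult} finds an optimum. Otherwise $U\ne\emptyset$, since every set is feasible if $\emptyset$ is.

Compute $\tau_e=\min\{f(T):e\in T\in\Ls\}$ for each step $e$. The union of the corresponding minimizers over $e\in U$ contains $U$ and is therefore feasible. By \eqref{eq:subadd},
\[
\max_{e\in U}\tau_e\le f(U)\le N\max_{e\in U}\tau_e.
\]
Run $\textsc{Cover}(f,2^j\tau_e)$ for all $e$ with $\tau_e>0$ and all $0\le j\le\lceil\log_2N\rceil$, and keep the best output $K$. One of the values $2^j\tau_e$ lies in $[f(U),2f(U)]$. So $f(K)\le\Gamma f(U)$ with $\Gamma=36C\gamma$, which is the claim for finite chains.

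In the continuous case, use mesh $h=\delta/\Gamma$. Since $\min_\Ls H\ge H_{\min}$ and $\Gamma\ge1$,
\[
H(K)-H_{\min}\le\Gamma(\OPT_h-H_{\min})\le\Gamma(\OPT-H_{\min})+G\delta.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the variables $z=\mathbf 1-x$. This substitution preserves submodularity, makes $H$ nondecreasing, and turns the budget constraint into a linear covering constraint.

\subsection{The Query Lower Bound}
\begin{proof}[Proof of (a)]
The constraint is $\sum_iz_i\ge n/2$. Let $Y$ be a uniformly random set of $n/2$ coordinates, and let $\beta=(1/4+\zeta)n$. Following \cite{SF}, consider
\[
F_0(S)=\min\{|S|,n/2\},\qquad F_Y(S)=\min\big\{|S\setminus Y|+\min\{|S\cap Y|,\beta\},\ n/2\big\}.
\]
Both are truncations of monotone submodular functions, and hence monotone submodular. Define $H_0$ and $H_Y$ from them by
\[
H(z)=\int_0^1F(\{i:z_i\ge t/2\})\,dt.
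\]
Level sets turn $\vee,\wedge$ into $\cup,\cap$, so $H$ is submodular and nondecreasing. Moving $z$ by $\xi$ in $\ell_\infty$ shifts the level sets by at most $2\xi$ in $t$. As $0\le F\le n/2$, we may take $G=n$.

\paragraph{The gap of $H_Y$ is small.}
We have $F_Y(S)\ge|S|/2$, and therefore $H_Y(z)\ge\frac12\sum_iz_i$. The multiplier $1/2$ gives $D\ge n/4$. The indicator vector of $Y$ gives $\OPT\le\beta\le5n/16$. Thus $\Delta\le\zeta G$.

\paragraph{$H_0$ is large at feasible points.}
The value $H_0(z)$ is the sum of $\varphi(z_i)=\min\{2z_i,1\}$ over the $n/2$ largest coordinates. Let $s$ be the smallest of these coordinates. If $s\ge1/2$, then $H_0(z)=n/2$. Otherwise, feasibility forces their mean to be at least $1-s$. On $[s,1]$ the concave function $\varphi$ lies above its chord, so their mean $\varphi$-value is at least
\[
2s+\frac{(1-2s)^2}{1-s}\ge2s+(1-2s)^2\ge\frac34.
\]
Hence $H_0(z)\ge3n/8>\OPT+2G\delta$ for every feasible $z$, where $\OPT$ refers to $H_Y$.

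\paragraph{The functions are hard to distinguish.}
Fix $S$, and fix $S'\subseteq S$ of size $\min\{|S|,n/2\}$. If $|S'\cap Y|\le\beta$, then $F_0(S)=F_Y(S')\le F_Y(S)\le F_0(S)$. Hoeffding's bound for sampling without replacement \cite{Hoeffding} states that $|S'\cap Y|$ exceeds its mean by $a>0$ with probability at most $e^{-2a^2/|S'|}$. The mean is at most $n/4$, so
\[
\Pr[F_Y(S)\ne F_0(S)]\le e^{-4\zeta^2n}.
\]
Now fix the random bits of the algorithm and run it on $H_0$. Its queries and its output have at most $(q+1)n$ nonempty level sets. Except with probability $(q+1)ne^{-4\zeta^2n}$, the functions $F_Y$ and $F_0$ agree on all of them. In that event the run on $H_Y$ has the same output $z$, and $H_Y(z)=H_0(z)$, so it fails. Averaging over the random bits gives a set $Y$ with the required property.
\end{proof}

\subsection{Hardness at Zero Gap}
\begin{proof}[Proof of (b)]
Take a graph with $m$ edges and an integer $c$, at most the number of vertices, with $\binom c2\le m$. Use one variable for each vertex and each edge, with weights $w_v=m+1$ and $w_e=1$. The constraint is $w^\top z\ge W=c(m+1)+\binom c2$, and
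\[
H(z)=w^\top z+\sum_j\min\{z_j,1-z_j\}+\sum_e\sum_{v\in e}\max\{z_e-z_v,0\}.
\]
This function is submodular and has a polynomially bounded Lipschitz constant. It is nondecreasing because all degrees are at most $m$. The multiplier $1$ gives $D\ge W$. If there is a $c$-clique, the indicator vector of its vertices and edges is feasible with value $W$. Then $\OPT=W$ and $\Delta=0$.

Conversely, let $z$ be feasible with $H(z)\le W+\xi$, where $\xi=1/(2m+4)$. Its nearest $0/1$ vector $\bar z$ satisfies $\|z-\bar z\|_1\le\xi$. So $|w^\top\bar z-W|\le(m+2)\xi<1$, and $w^\top\bar z=W$. Reducing modulo $m+1$ shows that $\bar z$ selects exactly $\binom c2$ edges and $c$ vertices. If a selected edge $e$ had an unselected endpoint $v$, then $z_e-z_v\ge1-\xi>\xi$, which is impossible. So $\bar z$ describes a clique.

We could therefore decide Clique by running the supposed algorithm with $\delta=\xi/(2G)$, stopping it at its time bound, and checking its output.
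\end{proof}

\section{Robust Budget Allocation}\label{app:rba}

\subsection{Proof of Proposition~\ref{prop:dp}}
\begin{proof}
The adversary maximizes $\Phi(x)=\sum_t\prod_sx_{st}^{y(s)}$. Let $\xi=1/\lceil2|E|/\ep\rceil$. The \emph{candidates} for an edge $e=(s,t)$ are $l_e$ and, if $y(s)>0$, the points $(j\xi)^{1/y(s)}$ with integer $j$ that lie in $[l_e,u_e]$. Rounding each coordinate down to a candidate preserves feasibility and lowers each factor $x_{st}^{y(s)}$ by at most $\xi$. All factors lie in $[0,1]$, so $\Phi$ drops by at most $|E|\xi$.

Order the edges customer by customer. Let $\tilde\Phi$ be the result of evaluating $\Phi$ in this order while rounding the running product down to a multiple of $\xi$ after each multiplication. Then $\Phi-|E|\xi\le\tilde\Phi\le\Phi$. The state of this evaluation consists of the running product and the sum over finished customers, and it takes $O(|E|\xi^{-2})$ values. For each position in the order and each state, dynamic programming finds the candidates that reach this state with the least partial sum of $R$. It thus maximizes $\tilde\Phi$ over feasible candidate vectors. The total error is at most $2|E|\xi\le\ep$.

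For the outer problem, let $F(y)=\inf_{x\in\Xs}\Is(y;x)$. The functions $\Is(\cdot\,;x)$ are concave, with gradients of norm at most $\Lambda=|E|\ln(1/l_{\min})$. Run $J$ steps of projected gradient ascent. In step $j$, use the gradient of $\Is(\cdot\,;x^j)$ at the current point $y^j$, where $x^j$ is an $\ep$-optimal response to $y^j$. The regret bound for online gradient ascent with a suitable fixed step size \cite{Zinkevich} states that
\[
\frac1J\sum_j\Is(y^j;x^j)\ge\max_{y\in\Ys}\frac1J\sum_j\Is(y;x^j)-O\Big(\frac{\Lambda\operatorname{diam}\Ys}{\sqrt J}\Big).
\]
By concavity of $F$, the left side is at most $F(\bar y)+\ep$, where $\bar y$ is the average of the $y^j$. The maximum on the right is at least $\max_\Ys F$. So $\bar y$ is $2\ep$-optimal for $J=O(1+(\Lambda\operatorname{diam}\Ys/\ep)^2)$.
\end{proof}

\subsection{Counterexample for Proposition~\ref{prop:conj}}
\begin{proof}
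Take two disjoint edges, so that $\Is(y;x)=2-x_1^{y_1}-x_2^{y_2}$, and let $\Ys=\{y\ge0:y_1+y_2\le20\}$. The estimate is $\hat x=(1/6,1/6)$. The D-norm set with upper bounds $1/2$ and budget $1$ is the triangle with vertices $\hat x$, $(1/2,1/6)$ and $(1/6,1/2)$. For the ellipsoidal set, take the points of $[0,1]^2$ within Euclidean distance $1/3$ of $\hat x$. Both sets contain $(1/2,1/6)$ and $(1/6,1/2)$. In both, every point has larger coordinate at most $1/2$ and smaller coordinate at most $1/6+1/(3\sqrt2)<0.41$.

Every $y\in\Ys$ has some $y_i\le10$, and the adversary can answer with $x_i=1/2$. Hence
\[
\max_{y}\min_{x}\Is(y;x)\le2-2^{-10}.
\]
Given $x$, the advertiser can spend $11$ on the edge with the larger coordinate and $9$ on the other. Since $0.41^9<0.00033<2^{-11}$,
\[
\min_{x}\max_{y}\Is(y;x)\ge2-2^{-11}-0.41^9>2-2^{-10}.\qedhere
\]
\end{proof}

\end{document}
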